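# The Price of Optimistic Local Transitions beyond Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

BOLT explores by adding $\eta$ artificial transitions to its belief before planning. Its near-Bayesian guarantee was proved for independent Dirichlet priors, and other priors were left as an open problem. This paper considers a Dirichlet prior multiplied by a positive $\alpha$-Hölder density, which may correlate all state-action pairs. We assume that the model is drawn from the prior, that planning is exact, and that known transitions and supports are respected.

For $\alpha=1$, a logarithmic $\eta$ gives $\tilde O(1/\epsilon)$ non-$\epsilon$-close steps. For each $\alpha<1$, a constant parameter $\eta$ must be of order $\epsilon^{-(1-\alpha)/(1+\alpha)}$ or BOLT can fail forever, and the best worst-case sample complexity is $\tilde\Theta(\epsilon^{-2/(1+\alpha)})$. For Hölder constants at most 1 and small $\epsilon$, the bounds also match in the states, actions, horizon and Hölder constant. Moreover, on a prior within 1% of a Dirichlet, every algorithm that explores only by modifying transitions needs $\Omega(1/\epsilon^2)$ such steps, whereas a reward bonus achieves $\tilde O(1/\epsilon)$.

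## 1. Introduction

In *Bayesian Reinforcement Learning* (BRL), an algorithm is PAC-BAMDP if it is $\epsilon$-close to the optimal Bayesian policy at all but polynomially many steps. Two simple mechanisms are known to give guarantees of this kind.

**Reward bonuses** pay the agent for trying poorly known state-action pairs, as in BEB (Kolter & Ng, 2009).

**Optimistic transitions** leave the rewards alone and bend the model, as in BOLT (Araya-López et al., 2012).

Let $H=1/(1-\gamma)$. Araya-López et al. give BOLT a sample complexity of $\tilde O(|\mathcal S||\mathcal A|H^4/\epsilon^2)$, using $\eta=\tilde O(H)$ artificial transitions, under independent Dirichlet priors. They argue that the second mechanism is the more natural one, and they propose two extensions: broader families of priors, and a dynamic $\eta$.

We study both extensions for Dirichlet priors perturbed by a density with Hölder exponent $\alpha$ and constant $L$. With a model drawn from the prior, exact planning and known supports, we obtain three results.

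1. BOLT is PAC-BAMDP for all these priors once $\eta$ is large enough.
2. For $\alpha<1$, $L\le1$ and small $\epsilon$, the choice $\eta=\tilde O(H)$ can fail at every step. With the best $\eta$, even one that depends on the counts, the worst-case sample complexity is
$$\tilde\Theta\Big(|\mathcal S||\mathcal A|\,(LH^2/\epsilon)^{2/(1+\alpha)}\Big).$$
For $\alpha=0$ and $L=1$, this is precisely the expression in the original theorem.
3. For $\alpha=0$, $L\le 1$ and small $\epsilon$, every way of modifying only the transitions incurs $\Omega(L^3H^3/\epsilon^2)$ mistakes on a six-state problem. A variant of BEB has expected sample complexity linear in $1/\epsilon$, up to a logarithm, on the whole family.

The closest refinement of BOLT is POT (Kawaguchi & Araya-López, 2013), which adapts $\eta$ but keeps Dirichlet priors and weakens the benchmark. Asmuth et al. (2009), Sorg et al. (2010) and Ma & Lee (2025) treat richer priors, with guarantees stated relative to the optimal policy of the true MDP. Our examples build on a known idea: optimism and posterior sampling ignore an informative action that is never optimal (Russo & Van Roy, 2018; see also Guez et al., 2014; Lattimore & Szepesvári, 2017). What we add is the exact cost of this effect for BOLT, as a function of the smoothness of the prior.

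Sections 2 and 3 fix the setting. Section 4 describes the algorithms and extends BOLT's optimism lemma. Section 5 states the theorems and proves the upper bound. Section 6 constructs the hard problems and compares with BEB.

## 2. Background

### 2.1. Model-based Bayesian RL

We consider an MDP with state set $\mathcal S$, at most $|\mathcal A|$ actions per state, known rewards $R(s,a,s')\in[0,1]$ and discount $\gamma\in[1/2,1)$. For a pair $x=(s,a)$, the *row* $\mu_x$ is the distribution of the next state. Some rows may be known. Each unknown row has a known set $\mathcal S_x$ of at most $K$ possible successors. We write $d$ for total variation distance.

The model $\mu$ is drawn from the prior $b_0$, and $b_t$ is the belief at time $t$. The *expected model* of a belief $b$ has rows $m_x=E_b[\mu_x]$. The Bayesian value of a possibly history-dependent policy is $\mathbb V^\pi(s,b)=E_b[V^\pi_\mu(s)]$, and $\mathbb V^*=\sup_\pi\mathbb V^\pi$. By Bayes' rule, observing $s'$ at $x$ changes the mean of any function $F(\mu)$ by
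$$\frac{\operatorname{Cov}_b(F,\mu_x(s'))}{E_b[\mu_x(s')]}.\tag{1}$$

### 2.2. Flat and Regular Priors

A Flat-Dirichlet-Multinomial (FDM) prior makes the unknown rows independent, with $\mu_x\sim\mathrm{Dir}(\theta_x)$ and counts $\theta_x>0$ on $\mathcal S_x$. Put
$$n_x=\theta_x(\mathcal S_x),\qquad \bar\theta_x=\theta_x/n_x,\qquad c_x=1/(1+n_x),$$
with $c_x=0$ for known rows.

**Definition 2.1.** *Let $L\ge0$ and $\alpha\in[0,1]$. A belief is $(L,\alpha)$-regular if it has a density $f>0$ with respect to an FDM such that, whenever $\mu$ and $\mu'$ differ only in row $x$,*
$$f(\mu)\le\big(1+L\,d(\mu_x,\mu'_x)^\alpha\big)f(\mu').$$

No independence is required. For $\alpha=0$, the condition only says that changing one row changes $f$ by a factor of at most $\kappa:=1+L$. Real or artificial observations change the counts and rescale $f$, so they preserve regularity.

The next lemma is a finite-sample form of the familiar fact that data override a smooth prior faster than a rough one.

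**Lemma 2.2** (Posterior Bias). *Under an $(L,\alpha)$-regular belief, let $B\subseteq\mathcal S_x$ and $p=\bar\theta_x(B)$. Then*
$$p/\kappa\le m_x(B)\le\kappa p,\qquad \operatorname{Var}\mu_x(B)\le\kappa c_x\,p(1-p).\tag{2}$$
*Moreover, for every value $\mu_{-x}$ of the other rows,*
$$\big|E[\mu_x(B)\mid\mu_{-x}]-p\big|\le2L(c_xp)^{(1+\alpha)/2}.\tag{3}$$

*Proof.* Given $\mu_{-x}$, the density of $\mu_x$ with respect to $\mathrm{Dir}(\theta_x)$ lies in $[1/\kappa,\kappa]$. This gives (2).

For (3), assume $0<p<1$. Under the Dirichlet law, $X=\mu_x(B)$ is a Beta variable with variance $\nu^2=c_xp(1-p)$. It is independent of the normalized restrictions of $\mu_x$ to $B$ and to its complement. Changing $X$ while fixing these restrictions moves $\mu_x$ by the same amount in total variation. Hence the conditional density $g$ of $X$ with respect to the Beta law satisfies $g(u)\le(1+L|u-u'|^\alpha)g(u')$.

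Take expectations under the Beta law, and let $e(u)=L\,E|u-X|^\alpha$. From $Eg(X)=1$ and Jensen's inequality,
$$g(u)/(1+e(u))\le1\le(1+e(u))\,g(u).$$
Thus $|g-1|\le e$. With $X'$ an independent copy of $X$, the bias is
$$|E[(X-p)(g(X)-1)]|\le\nu L\big(E|X-X'|^{2\alpha}\big)^{1/2}\le\nu L(2\nu^2)^{\alpha/2}.\qquad\square$$

## 3. PAC-BAMDP Analysis

Fix $\epsilon\in(0,1)$. Let $E_t$ denote expectation given the history at time $t$, including the algorithm's random choices so far. Let $\mathbf A_t$ be the policy obtained by continuing to run the algorithm.

**Definition 3.1.** *Time $t$ is a mistake if $\mathbb V^{\mathbf A_t}(s_t,b_t)<\mathbb V^*(s_t,b_t)-\epsilon$. The sample complexity $N$ is the total number of mistakes.*

Viewing the algorithm as a non-stationary policy is the usual convention (Strehl et al., 2009). Araya-López et al. describe $\mathbf A_t$ as the plan computed at time $t$. Our lower bound proofs apply to either reading, while our upper bounds use Definition 3.1.

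Write $c(t)$ for the value of $c_x$ at time $t$ for the pair played at that time. Given a threshold $\bar n\ge1$, let $u_t=c(t)\mathbf 1\{c(t)>1/\bar n\}$. At the $i$-th visit to a pair we have $c(t)\le1/i$, so on every trajectory
$$\sum_tu_t\le|\mathcal S||\mathcal A|(1+\ln\bar n).\tag{4}$$

## 4. Optimistic BRL Algorithms

### 4.1. BOLT under Regular Priors

For an unknown row $x$ and $\sigma\in\mathcal S_x$, let $\hat T_{x,\sigma}$ be the posterior mean of $\mu_x$ after $\eta$ artificial observations of $\sigma$ at $x$. Known rows are left unchanged. At each step, BOLT solves
$$U_b(s)=\max_{a,\sigma}\sum_{s'}\hat T_{(s,a),\sigma}(s')\big[R(s,a,s')+\gamma U_b(s')\big]$$
for the current belief and plays a maximizing action. Note that $0\le U_b\le H$.

The critical amount of evidence will be
$$\eta^*=L^{2/(1+\alpha)}\,(H^2/\epsilon)^{(1-\alpha)/(1+\alpha)}.$$
Set $\Lambda=80\eta^*$, $\xi=\epsilon/(20H^2)$ and $h=\lceil H\ln(4H/\epsilon)\rceil$. Then
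$$2Lu^{(1+\alpha)/2}\le\Lambda u+\xi\qquad(u\ge0).\tag{5}$$
Indeed, if the left side exceeds $\xi$, its ratio to $u$ is at most $(2L)^{2/(1+\alpha)}\xi^{-(1-\alpha)/(1+\alpha)}\le\Lambda$. In view of (3), the perturbation is worth at most $\Lambda$ observations, up to an error $\xi$.

**Lemma 4.1** (Approximate Optimism). *If $b$ is $(L,\alpha)$-regular and $\eta\ge h+3\kappa\Lambda$, then $U_b(s)\ge\mathbb V^*(s,b)-7\epsilon/20$.*

*Proof.* Fix an unknown row $x$ and write $n=n_x$. Let $v=R(x,\cdot)+\gamma U_b$, and let $\sigma$ maximize $v$ on $\mathcal S_x$. For $B\not\ni\sigma$, (3) and (5) give
$$\hat T_{x,\sigma}(B)\le\frac{\theta_x(B)}{n+\eta}\Big(1+\frac{\Lambda}{n+\eta}\Big)+\xi\le\frac{\theta_x(B)}{n+\eta-\Lambda}+\xi.$$

Let $m'_x$ and $n'\le n+h$ be the mean and total count of this row after at most $h$ further observations, made at any pairs. There are two cases.

- If $n'\ge2\Lambda$, then (3) and (5) give $m'_x(B)\ge\frac{\theta_x(B)}{n'}(1-\frac\Lambda{n'})-\xi\ge\frac{\theta_x(B)}{n'+2\Lambda}-\xi$.
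- If $n'<2\Lambda$, then (2) gives $m'_x(B)\ge\theta_x(B)/(2\kappa\Lambda)$.

In both cases,
$$m'_x(B)\ge\frac{\theta_x(B)}{n+h+2\kappa\Lambda}-\xi\ge\hat T_{x,\sigma}(B)-2\xi.$$
Integrating over the sets $B=\{v<u\}$ for $0\le u\le v(\sigma)$ yields $m'_x\cdot v\le\hat T_{x,\sigma}\cdot v+2\xi H$.

Therefore, for any policy started from $(s,b)$ and every $j<h$,
$$E_j[R_j+\gamma U_b(s_{j+1})]\le U_b(s_j)+2\xi H.$$
This is immediate when the row played is known. Summing with weights $\gamma^j$ gives $\mathbb V^*(s,b)\le U_b(s)+2\xi H^2+\gamma^hH\le U_b(s)+\epsilon/10+\epsilon/4$. $\square$

### 4.2. Transition-based Algorithms

**Definition 4.2.** *An algorithm is transition-based if each action it plays is optimal, at the current state, in a finite- or infinite-horizon planning problem of the following form. The rewards and known rows are the true ones. Each unknown row is replaced by a choice of distributions on $\mathcal S_x$, which may depend on the history, on random draws and on the planning depth.*

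This covers BOLT with any dynamic rule for $\eta$ and any number of value iterations. It also covers POT restricted to possible successors, BOSS (Asmuth et al., 2009), posterior sampling (Strens, 2000), and planning in the expected model.

## 5. Analysis of BOLT

The constants hidden in the three theorems are absolute.

**Theorem 5.1** (BOLT is PAC-BAMDP for Regular Priors). *Let the prior be $(L,\alpha)$-regular, let $\delta\in(0,1)$, and let $\eta\ge h+3\kappa\Lambda+\kappa^5KH^2$. With probability at least $1-\delta$, BOLT satisfies*
$$N=O\Big(\frac{|\mathcal S||\mathcal A|\,\eta H^2}{\epsilon}\,\log\frac{\eta H}{\epsilon}\,\log\frac2\delta\Big).$$
[Proof in Section 5.2]

In the next two theorems, $\alpha\in[0,1)$, $L\in(0,1]$, and $\epsilon$ is smaller than a positive threshold depending only on $\alpha$, $L$ and $\gamma$. The problems have $K=2$ and $(L,\alpha)$-regular priors.

**Theorem 5.2** (Matching Lower Bound). *Let $|\mathcal S|\ge6$ and $|\mathcal A|\ge2$. Suppose BOLT uses $\eta(n_x)$ artificial transitions at pair $x$, where $\eta(\cdot)\ge0$ is any function, possibly depending on all the parameters above. There is a problem on which, with probability at least $3/4$,*
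$$N=\Omega\Big(|\mathcal S||\mathcal A|\,(LH^2/\epsilon)^{2/(1+\alpha)}\Big).$$
*If $\eta$ is constant and below a small absolute multiple of $\eta^*$, there is a problem on which every step is a mistake.*
[Proof in Section 6.2]

**Theorem 5.3** (Lower Bound for Transition-based Algorithms). *There is a problem with six states and two actions, whose prior has density in $[1-L/3,1+L/3]$ with respect to an FDM, on which every transition-based algorithm satisfies, with probability at least $1/64$,*
$$N=\Omega\Big(\frac LH\,(LH^2/\epsilon)^{(2-\alpha)/(1+\alpha)}\Big).$$
[Proof in Section 6.3]

For $\alpha=1$ we have $\eta^*=L$, so Theorem 5.1 is linear in $1/\epsilon$ up to logarithms. For $\alpha<1$, $0<L\le1$, fixed $K\ge2$ and small $\epsilon$, it allows $\eta=\Theta(\eta^*)$. Since $\eta^*H^2/\epsilon=(LH^2/\epsilon)^{2/(1+\alpha)}$, it then matches Theorem 5.2 up to logarithms.

At $\alpha=0$, Theorem 5.3 gives $\Omega(L^3H^3/\epsilon^2)$. For fixed $L$, this is the order of the PAC-MDP bound of Lattimore & Hutter (2012), which uses no prior and competes with the true optimal policy.

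### 5.1. The Effect of Replanning

With correlated rows, one observation can move every row of BOLT's model, including rows that have never been tried. The artificial evidence limits this motion because it reduces their variance. Write $U_t=U_{b_t}$.

**Lemma 5.4** (One-step Accuracy). *Under the assumptions of Theorem 5.1, conditionally on the history and on BOLT's action at time $t$,*
$$U_t(s_t)\le E[R_t+\gamma U_{t+1}(s_{t+1})]+4\eta Hc(t)+3\xi H.$$

*Proof.* Let $x$ be the pair played. If its row is known, the belief does not change and the claim is immediate. Otherwise write $n=n_x$ and $c=c_x$. The artificial evidence moves $\bar\theta_x$ by at most $\eta/(n+\eta)\le\eta c$. By (3) and (5),
$$d(\hat T_{x,\sigma},m_x)\le\eta c+2(\Lambda c+\xi)\le2\eta c+2\xi.$$
It follows that
$$U_t(s_t)\le E[R_t+\gamma U_t(s_{t+1})]+H(2\eta c+2\xi).\tag{6}$$

Let $D$ be the largest total variation change of any $\hat T_{y,\sigma}$ between times $t$ and $t+1$. By contraction of the Bellman operator, $\|U_t-U_{t+1}\|_\infty\le H^2D$. Suppose the observed state is $s'$, and let $p=\bar\theta_x(s')$. Real and artificial updates commute, so we can apply (1) to $F=\mu_y(B)$ under the belief boosted at $(y,\sigma)$.

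*Case $y\ne x$.* By (2), $F$ has standard deviation at most $\frac12\sqrt{\kappa/\eta}$. In the covariance we may replace $\mu_x(s')$ by $E[\mu_x(s')\mid\mu_{-x}]$, whose standard deviation is bounded by (3). The denominator is at least $p/\kappa$. The change is thus at most
$$\kappa^{3/2}\eta^{-1/2}L(cp)^{(1+\alpha)/2}/p.$$

*Case $y=x$.* The boosted Dirichlet mean of $s'$ is some $\hat p\ge np/(n+\eta)$. By Cauchy–Schwarz and (2), the change is at most
$$\frac{\kappa^2}{2(n+\eta+1)\sqrt{\hat p}}\le\frac{\kappa^2}{2n\sqrt p}.$$
It is also at most 1.

The outcome $s'$ has probability at most $\kappa p$, and $\sum_{s'}\sqrt{\bar\theta_x(s')}\le\sqrt K$. Hence
$$ED\le\kappa^{5/2}\sqrt{K/\eta}\;Lc^{(1+\alpha)/2}+\min\Big\{1,\frac{\kappa^3\sqrt K}{2n}\Big\}\le\frac{\Lambda c+\xi}{2H}+\frac{\eta c}{H}.$$
The last step uses (5), the bound $2\kappa^3\sqrt K\,c$ on the minimum, and $\eta\ge\kappa^5KH^2$. Adding $H^2ED$ to (6) proves the lemma. $\square$

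### 5.2. BOLT is PAC-BAMDP for Regular Priors

*Proof of Theorem 5.1.* Iterating Lemma 5.4 and applying Lemma 4.1 gives
$$\mathbb V^*(s_t,b_t)-\mathbb V^{\mathbf A_t}(s_t,b_t)\le\frac\epsilon2+4\eta H\,E_t\sum_{j\ge0}\gamma^jc(t+j).$$
Take $\bar n=16\eta H^2/\epsilon$. Terms with $c(t+j)\le1/\bar n$ contribute at most $\epsilon/4$. A mistake at time $t$ therefore requires $E_t\sum_j\gamma^ju_{t+j}>H/\bar n$.

Sum over $t$ and use (4). From any stopping time onward, the conditional expected number of mistakes is at most $\bar N=\bar n|\mathcal S||\mathcal A|(1+\ln\bar n)$. By Markov's inequality, each further batch of $\lceil2\bar N\rceil$ mistakes is completed with conditional probability at most $1/2$. Hence $N\le\lceil2\bar N\rceil\lceil\log_2(1/\delta)\rceil$ with probability at least $1-\delta$. $\square$

## 6. Hard Problems

In Sections 6.1–6.3, we fix $\alpha<1$, $0<L\le1$ and $\gamma$, and let $\epsilon\to0$. Error terms $O(\cdot)$ may depend on the fixed parameters, while $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. Define
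$$\Delta=\frac{2\cdot10^8\,\epsilon}{H^2},\quad\nu=\Big(\frac\Delta L\Big)^{\frac1{1+\alpha}},\quad w=10^{-5}\Delta,\quad p_0=\frac1H,\quad n=\frac{p_0(1-p_0)}{\nu^2}.$$
Since $\alpha<1$, both $\nu^2$ and $1/n$ are $o(w)$. Also $w\le10^{-5}\nu$ for small $\epsilon$. The expected discount accumulated in a state that is left with probability $p_0$ per step is $\lambda=\gamma/(1+\gamma)\in[1/3,1/2]$.

### 6.1. The Gate Problem

The agent starts at *gate*. Only $p$ and $q$ are unknown.

| State | Action | Reward | Next state |
|---|---|---|---|
| gate | pass | $\nu^2$ | left |
| gate | probe | 0 | left with probability $q$, else right |
| left, right | go | 0 | good |
| left, right | delay | 0 | wait |
| good | (single) | 1 | bad with probability $p$, else good |
| bad | (single) | 0 | gate with probability $p_0$, else bad |
| wait | (single) | $r$ | exit with probability $p_0$, else wait |

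The exit of *wait* leads to *gate* in **version I** and to *good* in **version II**. The reward $r$ is chosen below.

States *left* and *right* have equal values in every planning problem of Definition 4.2. Passing is thus strictly better than probing there, so **a transition-based algorithm never probes**.

The reference FDM makes $q$ uniform and $p$ Beta distributed. We multiply it by
$$f(p,q)=1+\tfrac L3(2q-1)\phi(p),\qquad\phi(p)=\operatorname{sgn}(p-p_0)\,|p-p_0|^\alpha.$$
We have $f\ge2/3$, and changing either argument by $u$ changes $f$ by at most $\frac{2L}3|u|^\alpha$. The prior is therefore $(L,\alpha)$-regular. Since $\int f\,dq=1$, the belief on $p$ follows ordinary Beta updates until the first probe. That probe satisfies
$$\Pr(\text{left}\mid p)=\tfrac12\big(1+L\phi(p)/9\big).\tag{7}$$

In computing values we drop the reward $\nu^2$, which changes any value by at most $\nu^2H$. Call *baseline* the policy that always passes and goes. Its value at *good* is
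$$J(p)=\frac1{1-\gamma+\rho p},\qquad\rho=\gamma(1-\lambda\gamma^2)\in[1/4,1].$$
Its value at *wait* is $r/(1-\gamma^2)+\lambda'J(p)$, where $\lambda'=\lambda\gamma^2$ in version I and $\lambda'=\lambda$ in version II. Choose
$$r=(1-\gamma^2)(1-\lambda')J(p_0)\le\frac{1+\gamma-\gamma^3}{1+\rho}\le1.$$
The advantage of *delay* relative to the baseline is then
$$G(p)=\gamma(1-\lambda')\big(J(p_0)-J(p)\big).$$
This function is smooth and increasing on $[0,1]$, and it vanishes at $p_0$. Its slope there is
$$G'=\gamma(1-\lambda')\rho H^2/(1+\rho)^2\ge H^2/25.$$
All other advantages are zero. Telescoping the baseline value function shows that any policy gains
$$E\sum_{j\ge0}\gamma^j\,\mathbf 1\{\text{delay at step }j\}\,G(p)\tag{8}$$
over the baseline.

**Lemma 6.1** (Value of a Probe). *In either version, suppose that no probe has been made, and that the belief on $p$ has total count in $[n,2n]$ and mean $M$ with $|M-p_0|\le w$. For small $\epsilon$, from every state, every policy that never probes is more than $\epsilon$ below $\mathbb V^*$.*

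*Proof.* We have $E(p-p_0)^2=O(\nu^2)$. Both Beta parameters tend to infinity, and the variance is at least $(1-o(1))\nu^2/2$. The normal limit gives $E|p-M|\ge(\pi^{-1/2}-o(1))\nu$. Hence $E|p-p_0|\ge\nu/2$, and by Jensen's inequality
$$L\,E|p-p_0|^{1+\alpha}\ge\Delta/4.\tag{9}$$

*Without probing.* Replace $G(p)$ in (8) by $G'(p-p_0)$, at a cost of $O(\nu^2)$. By conditioning, replace $p$ in the $j$-th term by its posterior mean, which is at most $p_0+w+j/n$. Each delay is followed by a stay in *wait*, so the expected discounted number of delays is at most $1/(1-\lambda)\le2$. The gain is at most $2G'w+O(\nu^2)$.

*With one probe.* Follow the baseline until *gate*, probe, delay exactly when the outcome is *left*, and then resume the baseline. Let $F(p)$ be the expected discount on reaching *gate*. It is smooth, and $F(p_0)\in\{1,\lambda,\lambda^2,\gamma\lambda^2,\lambda^3\}$, so $F(p_0)\ge1/27$. By (7), the gain is
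$$\frac\gamma2E\Big[F(p)G(p)\Big(1+\frac{L\phi(p)}9\Big)\Big]=\frac\gamma2F(p_0)G'\Big(M-p_0+\frac L9E|p-p_0|^{1+\alpha}\Big)+O(\nu^2).$$
By (9), this is at least $\frac{G'}{108}(\frac\Delta{36}-w)-O(\nu^2)$.

For small $\epsilon$, the two gains differ by at least $2\cdot10^{-4}G'\Delta>\epsilon$. $\square$

### 6.2. The Doors Problem

With little artificial evidence, BOLT stays forever in the situation of Lemma 6.1. With more, it over-explores a second problem.

*Proof of Theorem 5.2.* Let $\eta_0=w/(5\nu^2)=\Theta(L\nu^{\alpha-1})=\Theta(\eta^*)$.

**Case 1: $\eta(n')\le\eta_0$ for some $n'\in[n,2n]$.** Use version I of the Gate problem, padded with unreachable states. Give $p$ total count $n'$ and mean $M=p_0+w$. Both boosted estimates of $p$ are at least
$$\frac{Mn'}{n'+\eta_0}\ge M-\frac{M\eta_0}n=M-(1+o(1))\frac w{5\gamma}\ge p_0+\frac w2.$$
Fix BOLT's maximizing choices of $\sigma$. This gives an ordinary model with the same optimal action values and with $p\ge p_0+w/2$. If *go* were optimal in it, the baseline would be optimal. But delaying once gains at least $G(p_0+w/2)-\nu^2H>0$.

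So BOLT cycles through *gate*, *left* and *wait* forever. It uses only known rows, and its belief never changes. By Lemma 6.1, every step is a mistake. This also proves the last claim of the theorem.

**Case 2: $\eta(\cdot)>\eta_0$ on $[n,2n]$.** The Doors problem has an initial *hub*, $k=|\mathcal S|-2$ *doors*, and an absorbing *goal* with reward 1.

- The hub has reward 0. With probability $p_0$ it leads to a uniformly random door, and otherwise to itself.
- At a door, a known *safe* action pays $20\epsilon$ and returns to the hub.
- Each of the other $|\mathcal A|-1$ actions at a door pays 0. It reaches the goal with an unknown probability, and otherwise returns to the hub.

The unknown probabilities are independent $\mathrm{Beta}(\zeta,n-\zeta)$ variables, so the prior is an FDM. Let $T=\lfloor k(|\mathcal A|-1)nH/16\rfloor$, and choose $\zeta>0$ with $\zeta/n\le\min\{1/(8T),\epsilon/H^2\}$.

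Call a door *open* if it has been visited at most $(|\mathcal A|-1)n$ times. An open door has an unknown action with total count in $[n,2n]$. As $\eta_0\le n$ for small $\epsilon$, its boosted success probability is at least $\eta_0/(3n)\ge wH/15$. Moreover $U_b(\text{hub})\le\lambda H\le H/2$. In BOLT's MDP, this action therefore beats the safe one by at least
$$\gamma\cdot\frac{wH}{15}\cdot\frac H2-20\epsilon\ge\frac{2000\epsilon}{60}-20\epsilon>0.$$
Thus BOLT never plays safe at an open door.

Until the first success, every predictive success probability is at most $\zeta/n$. The goal is reached in the first $T$ steps with probability at most $1/8$. The expected number of door visits in these steps is at most $T/H$, so they exceed $k(|\mathcal A|-1)n/2$ with probability at most $1/8$. Outside these two events, at least half the doors stay open and at least $T/2$ steps are spent at the hub.

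Each of these hub steps is a mistake. If all success probabilities were zero, BOLT would lose at least $\lambda\cdot\frac12\cdot20\epsilon>3\epsilon$ against the always-safe policy, counting only the next door. The possibility of success adds at most $\zeta H^2/n\le\epsilon$ to its value. Hence, with probability at least $3/4$,
$$N\ge T/2=\Omega(|\mathcal S||\mathcal A|/\nu^2).$$
Substituting the value of $\nu$ finishes the proof. $\square$

### 6.3. Dynamic Optimism

In version II, the agent observes $p$ whatever it does. We bound from below the time that the posterior mean spends near $p_0$, using a discrete form of Tanaka's formula for local time.

*Proof of Theorem 5.3.* Use version II, with total count $n$ and mean $p_0$ for $p$. The algorithm never probes, and it visits *good* infinitely often almost surely. Let $p_0+X_j$ be the posterior mean of $p$ after $j$ such visits. Then $X$ is a Pólya-urn martingale with $X_0=0$ and steps of size at most $1/n\le w/2$. Put $\ell=\lfloor n\rfloor$. By Lemma 6.1,
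$$N\ge Z:=\#\{0\le j<\ell:|X_j|\le w\}.$$

Let $\psi(u)=u^2/w$ for $|u|\le w/2$, and $\psi(u)=|u|-w/4$ otherwise. This function is convex and 1-Lipschitz. Define
$$\Gamma=\sum_{j<\ell}E\big[\psi(X_{j+1})-\psi(X_j)\mid X_0,\dots,X_j\big]\ge0.$$
If $|X_j|>w$, then $\psi$ is affine over the next step and the $j$-th term is zero. Otherwise the step has conditional variance at most $2p_0(1-p_0)/n^2=2\nu^2/n$. Since $\psi'$ is $(2/w)$-Lipschitz,
$$\Gamma\le\frac{2\nu^2}{nw}Z.\tag{10}$$

If $Y$ counts the exits from *good* in the first $\ell$ visits, then
$$X_\ell=\frac{\ell(p-p_0)+(Y-\ell p)}{n+\ell}.$$
The normal limits for $p$, and for $Y$ given $p$, show that $X_\ell/\nu$ converges in law to $\mathcal N(0,1/2)$. For small $\epsilon$, therefore,
$$E\Gamma=E\psi(X_\ell)\ge E|X_\ell|-w/4\ge\nu/2.$$

Next, $\psi(X_\ell)-\Gamma$ is a sum of martingale differences. Their variances are at most those of the steps of $X$, because $\psi$ is 1-Lipschitz. Hence $\|\Gamma\|_2\le2\|X_\ell\|_2\le2\nu$. The Paley–Zygmund inequality gives
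$$\Pr(\Gamma\ge\nu/4)\ge\frac{(E\Gamma)^2}{4E\Gamma^2}\ge\frac1{64}.$$
On this event, (10) yields $Z\ge nw/(8\nu)=\Omega(L\nu^{\alpha-2}/H)$, which is the stated bound. $\square$

### 6.4. Comparison with Reward Bonuses

To see that Theorem 5.3 is specific to transition-based exploration, we check that a reward bonus avoids it. The argument uses posterior variances, as in Sorg et al. (2010), and an explore-or-exploit test, as in Kearns & Singh (1998). We do not optimize the dependence on $H$.

Let $\beta=\kappa^2KH^4$. Let $C^\pi$ and $\mathbb C^\pi$ be the values of $\pi$ for the reward $c_x$, frozen at the current belief, in the expected model and in the Bayesian sense respectively.

*Committed BEB* computes BEB's policy, a stationary $\pi$ that is optimal for the reward $R+\beta c$ in the expected model. If $C^\pi(s_t)\le\epsilon/(4\beta H)$, it follows $\pi$ for a single step. Otherwise it follows $\pi$ for a *block*, which continues after each step with probability $\gamma$. Then it replans.

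**Proposition 6.2** (Committed BEB). *For every $(L,\alpha)$-regular prior, committed BEB has $EN\le\bar n|\mathcal S||\mathcal A|(1+\ln\bar n)$, where $\bar n=16\beta^2H^2/\epsilon$.*

*Proof.* We first show that, for any policy $\pi$ and any reward in $[0,1]$, the Bayesian and expected-model values satisfy
$$|\mathbb V^\pi-V^\pi|\le\beta\min\{C^\pi,\mathbb C^\pi\}.\tag{11}$$
Couple the two processes maximally at each step, and let $I_j$ indicate that they agree up to the pair $x_j$. With $m^{(j)}$ the posterior mean at step $j$, the difference is at most
$$H\,E\sum_j\gamma^jI_j\,d(m^{(j)}_{x_j},m_{x_j}).$$

Let $W_i$ be the ratio of the standard deviation of $\mu_{x_i}(s')$ to its mean under the belief at step $i$, evaluated at $s'=s_{i+1}$. By (1) and (2), observation $i$ moves any $m_y$ by at most $\frac12\sqrt{\kappa c_y}\,W_i$. Also, the conditional mean of $W_i^2$ is at most $\kappa^2Kc_{x_i}$. By the AM–GM and Cauchy–Schwarz inequalities,
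$$4\,d(m^{(j)}_{x_j},m_{x_j})\le\kappa c_{x_j}+\sum_{i<j}(j-i)(j-i+1)W_i^2.$$
Since $I_j\le I_i$ for $i<j$ and $\sum_k\gamma^kk(k+1)\le2H^3$, the difference is at most $\beta E\sum_i\gamma^iI_ic_{x_i}$. This proves (11).

For BEB's policy, (11) gives
$$\mathbb V^*\le V^\pi+\beta C^\pi\le\mathbb V^\pi+2\beta C^\pi.$$
Applied to the reward $c$, it also gives $C^\pi\le2\beta\,\mathbb C^\pi$.

Let $g_t\ge0$ be $\mathbb V^*(s_t,b_t)$ minus the optimal Bayesian value of the action played. The loss of any policy is its expected discounted sum of these gaps. At a single step, $g_t\le2\beta C^\pi\le\epsilon/(2H)$. A mistake at time $t$ therefore requires the future gaps inside blocks to have conditional expected discounted sum above $\epsilon/2$. Hence
$$EN\le\frac{2H}\epsilon\,E\sum_{t\text{ in a block}}g_t.$$

Condition on the start of a block. Its length is geometric, so its expected sum of gaps is $\mathbb V^*-\mathbb V^\pi\le4\beta^2\mathbb C^\pi$. Also $\mathbb C^\pi>\epsilon/(8\beta^2H)=2H/\bar n$, so pairs with $c_x\le1/\bar n$ contribute at most half of $\mathbb C^\pi$. Any other pair contributes at most $Hc_x$ times its probability of being visited in the block. Thus $\mathbb C^\pi\le2H\,E\sum_{t\in\text{block}}u_t$. Summing over blocks and using (4) proves the claim. $\square$

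For every $\alpha<1/2$, Theorem 5.3 and Proposition 6.2 separate the two exploration mechanisms by a power of $1/\epsilon$.

## 7. Conclusion

BOLT's guarantee extends to correlated, non-conjugate priors that are regular perturbations of an FDM. On the Hölder scale, Lipschitz continuity is exactly the condition under which a logarithmic amount of artificial evidence suffices. Below it, Theorems 5.1 and 5.2 determine the necessary evidence and the resulting sample complexity for $L\le1$ and small $\epsilon$. For merely bounded perturbations, no transition-based algorithm improves on the original $1/\epsilon^2$ rate, although a reward bonus does.

One gap remains. For $0<\alpha<1$ and arbitrary history-dependent optimism, our results place the best exponent of $1/\epsilon$ between $(2-\alpha)/(1+\alpha)$ and $2/(1+\alpha)$, and we have not determined it.
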